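# The Value of Flexibility Between Independent and Collaborative Service

Claude

*Autonomous unpublished manuscript*

## Abstract

In the clearing system of Lu, Lewis and Pender, each of $C_1$ flexible servers chooses, job by job, whether to work alone or with a dedicated server. We determine what this freedom is worth in the worst case. The optimal policy is compared with the best *static split*, which assigns each flexible server to one kind of service permanently. Service is exponential, non-idling and non-preemptive, and holding costs are linear. All servers start free, and $N$ jobs remain in queue once each flexible server has taken a job.

The best split never costs more than twice the optimum, and the factor two is sharp. When $N\to\infty$ with $C_1=\lfloor\varepsilon N\rfloor$, the worst ratio over all rates, holding costs and numbers of dedicated servers converges to a limit $\Gamma(\varepsilon)$, given by a variational formula. This limit has a phase transition. It equals $4/3$ exactly when $\varepsilon\le 1/(3+\sqrt5)$, and it lies between $1.374$ and $11/8$ when $\varepsilon\ge1$. For every finite $N$, the ratio is at most $\Gamma(C_1/N)(1+2/N)^2$.

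## 1 Introduction

We consider a team of flexible (Type-I) servers that must clear a backlog. Each job is handled either independently or together with one of a few dedicated (Type-II) servers. For example, a nurse practitioner may treat a patient alone or wait with the patient for a physician. Lu, Lewis and Pender [1] introduced this model, proved that threshold policies are optimal, and designed accurate approximations of the thresholds.

A manager has a simpler option, which is to divide the team in advance so that some members always work alone and the rest always collaborate. Nobody then observes the queue or changes roles. Three of the benchmarks in [1] are of this kind: never collaborate, always collaborate, and collaborate when a dedicated server is free. Each exceeds the optimal cost by more than 200% somewhere in the experiments of [1]. However, this compares one fixed rule with a policy tuned to each instance, so it does not isolate the value of deciding in real time. This suggests three questions:

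- How much can be lost by dividing the team permanently, if the division is chosen well?
- Does the answer depend on the size of the team?
- Can all three benchmarks be poor on the same instance?

Two effects determine the answers. First, speed matters most while the queue is long, and a static split cannot front-load it. This effect is present even with one server and gives the constant $4/3$. Second, a split is still paying for costly services in progress when the queue empties. A dynamic policy can save this expense only if it has enough servers to start those services early. The second effect raises the limiting worst case precisely when there are fewer than $3+\sqrt5\approx5.24$ queued jobs per flexible server.

### 1.1 Operational implications

The following statements concern the model of [1], with all servers initially free.

- **Bounded value of real-time decisions.** For large backlogs, the best split costs at most $37.5\%+O(1/N)$ more than the optimal policy, whatever the rates and costs.
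- **Team size.** With at least $3+\sqrt5$ queued jobs per flexible server, the sharp figure is one third, again up to $O(1/N)$.
- **Simple computation.** The best split is found by evaluating one formula $C_1+1$ times. The best of the three benchmarks is already within a factor $4/3+O(C_1/N)$ of optimal.

### 1.2 Organization of paper

Section 2 reviews related work. Section 3 describes the model and states the main and supporting results. Section 4 constructs a good split and gives systems attaining the bounds. Section 5 concludes, and the remaining proofs are in the Appendix.

## 2 Literature Review

Work on clearing systems has mostly sought the structure of optimal policies, as in Agrawala et al. [2] for servers of different speeds and Farrar [3] for tandem queues. The closest paper is [1]. It bounds the error in its heuristic thresholds on parts of the parameter space and evaluates costs numerically. To our knowledge, no policy for this model other than the optimal one was known to have a bounded cost ratio over all parameters. The heuristic of [1] is excellent on the instances tested there, but it has no such bound (Remark 2).

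Universal guarantees for static control are known in other models. Wierman, Andrew and Tang [4] show that a gated static speed is within a factor two of dynamic speed scaling in a processor-sharing queue. Besbes, Elmachtoub and Sun [5] and Bergquist and Elmachtoub [6] prove guarantees for static prices. Their idea of building a static policy by averaging over the states of a dynamic one underlies our Proposition 3.5. These are steady-state results, so the end effect behind our phase transition does not arise in them.

Skutella, Sviridenko and Uetz [7] bound the loss from fixing the assignment of stochastic jobs to machines. In our setting jobs remain pooled, and it is the service mode that is fixed. Dimitrakopoulos and Burnetas [8] study how the value of service rate flexibility varies with congestion in an M/M/1 queue. We also use two standard devices: lower bounds from fluid relaxations, and the law of large numbers of Kurtz [9].

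## 3 Problem Description and Main Results

There are $C_1\ge1$ Type-I servers and $C_2\ge1$ Type-II servers. Extra Type-II servers are never used, so we assume $C_2\le C_1$. At time zero all servers are free and $N+C_1$ jobs are present, where $N\ge1$. There are no arrivals.

A free Type-I server immediately takes a queued job, if there is one, and chooses a station.

- At Station 1 it serves the job independently, at exponential rate $\mu_1>0$.
- At Station 2 it waits with the job, first-come first-served, for a Type-II server. Service then proceeds at exponential rate $\mu_2>0$.

In either case it stays with the job until completion. A policy makes these choices, including the first $C_1$, in a non-anticipating and possibly randomized way.

Let $Q_0(t),Q_1(t),Q_2(t)$ be the numbers of jobs in the queue and at the two stations. The holding cost rates are $h_0>0$ and $h_1,h_2\ge0$. For a given policy, put
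$$W_j=\mathbb E\int_0^\infty Q_j(t)\,dt ,\qquad j=0,1,2.$$
The cost of the policy is $\sum_jh_jW_j$, and $v^*$ denotes the optimal cost. In the notation of [1], $v^*=\min_k v(N,k,C_1-k)$.

Throughout, $\ell=C_1-k$, $K=C_1-C_2$ and $s=C_2\mu_2$. For real $k\in[0,C_1]$, define the total service rate
$$d(k)=k\mu_1+\min\{\ell,C_2\}\mu_2 .$$
It is positive and concave. For integer $k$, let $g(k)=s^{-1}\sum_{r=1}^{(K-k)^+}r$. This is the expected total wait for a Type-II server of $\ell$ jobs at Station 2. Extend $g$ by linear interpolation. It is then convex, with slopes in $[-K/s,0]$.

**Definition 3.1.** For $k\in\{0,\dots,C_1\}$, the **static split** $k$ is the policy in which $k$ Type-I servers always choose Station 1 and the others always choose Station 2.

Under this policy the queue spends mean time $1/d(k)$ at each length $N,\dots,1$. Its values of $W_0,W_1,W_2$ are therefore
$$S_0(k)=\frac{N(N+1)}{2d(k)},\qquad S_1(k)=\frac{Nk}{d(k)}+\frac{k}{\mu_1},\qquad S_2(k)=\frac{N\ell}{d(k)}+\frac{\ell}{\mu_2}+g(k). \tag{3.1}$$
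We use (3.1) for real $k$ as well, and write $S(k)=\sum_jh_jS_j(k)$. The worst-case value of flexibility is
$$\rho(N,C_1)=\sup\ \frac{\min_{k\in\{0,\dots,C_1\}}S(k)}{v^*},$$
where the supremum is over $C_2,\mu_1,\mu_2,h_0,h_1,h_2$. By continuity, requiring $h_1,h_2>0$ does not change it.

The limit of $\rho$ is described by a deterministic problem.

**Definition 3.2.** Fix $\varepsilon>0$. Call $(x,\theta)$ **admissible** if $x>0$, $0\le\theta<1$ and $\theta\le\varepsilon x$. For such a pair and $\gamma\geq4/3$, let
$$F=\frac{\theta}{\gamma}\Big(1+\frac1x\Big),\qquad f'(u)=x\min\{\varepsilon,F-f(u)\},\quad f(0)=0, \tag{3.2}$$
$$J=\int_0^\infty\big[1-(1-\theta)u-f(u)\big]^+du .$$
Then $\Gamma(\varepsilon)$ is the smallest $\gamma\ge4/3$ such that $2\gamma J\ge1$ for every admissible pair.

The quantity $2\gamma J$ is continuous and increasing in $\gamma$, and Appendix A.4 shows that $\gamma=11/8$ qualifies. Hence $\Gamma$ is well defined.

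Informally, time is scaled so that a given split empties the queue at time one. A share $\theta$ of the split's throughput comes from using a costly station with service rate $x$. The function $f$ describes a policy that spends $1/\gamma$ times as much on this station but does so as early as possible. Its scaled waiting cost is $J$, compared with $1/2$ for the split.

### 3.1 Main results

**Theorem 3.1.** For all $N$ and $C_1$, we have $\rho(N,C_1)\le2$. Equality holds when $N=1$.

*Proof.* Apply Proposition 3.5 to an optimal policy. Equality at $N=1$ is part of Proposition 3.8. ∎

**Theorem 3.2.** The following hold.

1. For all $N$ and $C_1$,
$$\frac{4(N+1)}{3N+2}\le\rho(N,C_1)\le\Gamma\Big(\frac{C_1}{N}\Big)\Big(1+\frac2N\Big)^2 .$$
2. For every $\varepsilon>0$, $\ \lim_{N\to\infty}\rho(N,\lfloor\varepsilon N\rfloor)=\Gamma(\varepsilon)$.

*Proof.* Apply Proposition 3.6 to an optimal policy, and then Proposition 3.7 with $L=1$. Since $(1+3/N)(1+1/N)\le(1+2/N)^2$, this gives the upper bound in Statement 1. Because $\Gamma$ is non-decreasing (Theorem 3.3), it also bounds the upper limit in Statement 2. Both lower bounds are in Proposition 3.8. ∎

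**Theorem 3.3.** The function $\Gamma$ is non-decreasing. With $\varepsilon_0=1/(3+\sqrt5)$, the following hold.

1. $\Gamma(\varepsilon)=4/3$ if and only if $\varepsilon\le\varepsilon_0$.
2. $\Gamma(\varepsilon)\le11/8$ for all $\varepsilon$, and $\Gamma(\varepsilon)>1.374$ for $\varepsilon\ge1$.

The proof uses only Definition 3.2 and is given in Appendix A.4.

The three benchmarks of Section 1 are the policies $\pi_1,\pi_3,\pi_4$ of [1]. When they are also applied to the first $C_1$ jobs, they coincide with the splits $C_1$, $0$ and $K$.

**Corollary 3.4.** For every choice of parameters,
$$\min\{S(0),S(K),S(C_1)\}\le\Gamma\Big(\frac{C_1}{N}\Big)\Big(1+\frac3N\Big)\Big(1+\frac{C_1}N\Big)v^* .$$

*Proof.* Combine Proposition 3.6 with Proposition 3.7 on $[0,K]$ or $[K,C_1]$. ∎

**Table 3.1.** Worst-case ratio of the best static split to the optimal policy.

| Regime | Ratio |
|---|---|
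| Any $N$ and $C_1$ | at most $2$, sharp at $N=1$ |
| $N\ge(3+\sqrt5)C_1$ | $4/3+\Theta(1/N)$ |
| $C_1=\lfloor\varepsilon N\rfloor$ with $\varepsilon>\varepsilon_0$, $N\to\infty$ | limit in $(4/3,\ 11/8]$ |
| $C_1=\lfloor\varepsilon N\rfloor$ with $\varepsilon\ge1$, $N\to\infty$ | limit in $(1.374,\ 1.375]$ |

### 3.2 Supporting results

The upper bounds hold separately for the time spent in each of the three locations, so they do not involve the holding costs.

**Proposition 3.5.** For every policy there is a random $\kappa\in\{0,\dots,C_1\}$ such that $\mathbb ES_0(\kappa)=W_0$ and $\mathbb ES_j(\kappa)\le2W_j$ for $j=1,2$.

**Proposition 3.6.** For every policy there is a real $k\in[0,C_1]$ such that
$$S_j(k)\le\Gamma(C_1/N)(1+3/N)\,W_j,\qquad j=0,1,2 .$$

**Proposition 3.7.** Let $[k_-,k_+]$ be $[0,K]$, $[K,C_1]$, or an interval between consecutive integers in $[0,C_1]$. Suppose that its length is $L\ge1$. For every $k$ in this interval there is a random $\kappa\in\{k_-,k_+\}$ such that $\mathbb ES_j(\kappa)\le(1+L/N)S_j(k)$ for $j=0,1,2$.

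**Proposition 3.8.** The following hold.

1. For all $N$ and $C_1$, $\rho(N,C_1)\ge4(N+1)/(3N+2)$. Moreover, $\rho(1,C_1)\ge2$.
2. For every $\varepsilon>0$, $\ \liminf_{N\to\infty}\rho(N,\lfloor\varepsilon N\rfloor)\ge\Gamma(\varepsilon)$.

Propositions 3.6 and 3.8 are proved in Section 4, and the other two in Appendix A.2.

## 4 Static Split Design

### 4.1 Preliminary results used to prove bounds

Fix a policy and write $\gamma=\Gamma(C_1/N)$. The first lemma says that a split which spends sufficiently more time at Station 1 than the policy spends no more time at Station 2.

**Lemma 4.1.** If $k\in[0,C_1]$ and $S_1(k)\ge\frac43(1+3/N)W_1$, then $S_2(k)\le W_2$.

The second lemma says that a policy which economizes on the station that raises throughput must pay for it in the queue. Let $b_1(k)=k$ and $b_2(k)=\min\{\ell,C_2\}$ be the numbers of jobs in service at the two stations.

**Lemma 4.2.** Let $j\in\{1,2\}$, $\alpha>0$ and $0\le\beta\le\mu_j$. Suppose that $d\le\alpha+\beta b_j$ on $[0,C_1]$, with equality at $k$. If
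$$\gamma W_j\le \frac{Nb_j(k)}{d(k)}+\frac{b_j(k)}{\mu_j},$$
then $N^2/(2d(k))\le\gamma W_0$.

Both lemmas are proved in Appendix A.3.

### 4.2 Choosing the split

We take the fastest split among those that meet the required bounds at both stations.

*Proof of Proposition 3.6.* Put $\gamma'=\gamma(1+3/N)$. The ratio $d(k)/k$ is non-increasing in $k$, and $d(k)/\ell$ is non-decreasing. Hence $S_1$ increases continuously from $S_1(0)=0$, and $S_2$ decreases continuously to $S_2(C_1)=0$. Define
$$\overline k=\max\{k:S_1(k)\le\gamma'W_1\},\qquad \underline k=\min\{k:S_2(k)\le\gamma'W_2\}.$$
If $\overline k<C_1$, then $S_1(\overline k)=\gamma'W_1$, and Lemma 4.1 gives $S_2(\overline k)\le W_2$. Thus $\underline k\le\overline k$ in every case.

Let $k$ maximize $d$ on $[\underline k,\overline k]$. The bounds for $j=1,2$ hold by construction, so it suffices to prove $N^2/(2d(k))\le\gamma W_0$. Since $d$ is concave, there are three cases.

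**Case 1:** $k$ maximizes $d$ on $[0,C_1]$. No policy serves the queue at a rate above $d(k)$, so $W_0\ge S_0(k)$.

**Case 2:** $k=\overline k<C_1$, and $d$ has right slope $\beta>0$ at $k$. Then $\beta\le\mu_1$, and the corresponding tangent line has intercept $\alpha\ge d(0)>0$. Since $S_1(k)=\gamma'W_1$, Lemma 4.2 applies with $j=1$.

**Case 3:** $k=\underline k>0$, and $d$ has negative left slope at $k$. Then $k>K$ and $\mu_2>\mu_1$, so $b_2(k)=\ell$ and $g(k)=0$. Moreover $d\le C_1\mu_1+(\mu_2-\mu_1)b_2$ everywhere, with equality at $k$. Since $S_2(k)=\gamma'W_2$, Lemma 4.2 applies with $j=2$. ∎

### 4.3 Systems attaining the bounds

The next two examples prove the two statements of Proposition 3.8.

**Example 4.1 (fast, costly independent service).** Take $C_2=\mu_2=h_0=1$, $h_2=0$ and $h_1=\mu_1N/2$, and let $\mu_1\to\infty$. By (3.1), $S(0)=N(N+1)/2$, while $S(k)\to N(N+k)/2$ for $k\ge1$. The cost of the best split therefore tends to $N(N+1)/2$.

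Let $r=\lfloor N/2\rfloor$. Let one server handle its first $N-r$ jobs independently, and send all other jobs to Station 2. This shows that
$$v^*\le\frac{N(N-r)}2+\frac{N(N-r)}{\mu_1}+\frac{r(r+1)}2 .$$
In the limit, the ratio is at least $4(N+1)/(3N+2)$ for even $N$. For odd $N$ it is at least $4N/(3N-1)$, which is larger and equals $2$ at $N=1$.

**Example 4.2 (large teams).** If $\Gamma(\varepsilon)=4/3$, Example 4.1 suffices. Otherwise, fix $\gamma\in[4/3,\Gamma(\varepsilon))$ and choose an admissible pair with $2\gamma J<1$. Put $\sigma=1-\theta$ and $a=1/(2\sigma+2/x)$, and take
$$C_1=\lfloor\varepsilon N\rfloor,\quad C_2=1,\quad \mu_1=x,\quad\mu_2=\sigma N,\quad h_0=1,\quad h_1=ax,\quad h_2=0 .$$
For any split $k$, let $\delta=\sigma+xk/N$. Then $d(k)\le N\delta$, so
$$\frac{S(k)}N\ge\frac1{2\delta}+a(\delta-\sigma)\Big(\frac1\delta+\frac1x\Big)=a\Big(1-\frac\sigma x\Big)+\frac ax\Big(\delta+\frac1\delta\Big)\ge\frac12+a\gamma F. \tag{4.1}$$
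The last step holds because the minimum is at $\delta=1$.

Now let one Type-I server always collaborate. The others choose Station 1 until $\lfloor FN\rfloor$ independent services have been started, and Station 2 afterwards. The Type-II server is busy as long as the queue is non-empty. Hence
$$Q_0(t)=\big(N-\Pi(t)-Z(t)\big)^+,$$
where $\Pi$ is a Poisson process of rate $\sigma N$, and $Z$ is an independent pure birth process started at zero with rate $x\min\{C_1-1,\lfloor FN\rfloor-Z\}$.

The martingale parts of $\Pi/N$ and $Z/N$ have variance $O(1/N)$ on bounded intervals. Gronwall's inequality then gives $\Pi(t)/N\to\sigma t$ and $Z(t)/N\to f(t)$ in probability, as in [9]. The $N$th point of $\Pi$ has second moment at most $2/\sigma^2$, so $\mathbb EQ_0(t)/N\le\min\{1,2/(\sigma t)^2\}$. Dominated convergence yields $W_0/N\to J$.

Since $h_1W_1\le aFN$, we obtain
$$\limsup_{N\to\infty}\frac{v^*}N\le J+aF<\frac1\gamma\Big(\frac12+a\gamma F\Big).$$
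By (4.1), the lower limit of the ratio exceeds $\gamma$. Letting $\gamma\uparrow\Gamma(\varepsilon)$ completes the proof.

**Remark 1.** Both examples have $h_2=0$. Thus charging for time at Station 2 does not increase the limiting worst case.

**Remark 2.** The cost ratio of the threshold heuristic of [1] is unbounded. Take $C_1=2$, $C_2=\mu_2=h_1=h_2=1$ and $\mu_1=h_0=\eta<1/2$. The linear approximation of [1] is then $H(i,1,1)=-1-i\eta<0$, so the heuristic never joins a queue at Station 2. Whatever the initial assignment, some job is served independently, at expected cost $1/\eta$. In contrast, $S(0)$ stays bounded as $\eta\to0$ with $N$ fixed.

## 5 Conclusion

We compared optimal control of the clearing system of [1] with a permanent division of its flexible servers, all of which start free. The sharp uniform ratio is two. For large backlogs it is $4/3$ when there are at least $3+\sqrt5$ queued jobs per flexible server, and it rises to at most $11/8$ when there are fewer. One direction remains open.

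**Several kinds of collaboration.** The proof of Proposition 3.5 applies unchanged to any number of first-come first-served exponential stations, so the factor two persists. We do not know the sharp large-backlog constant in that setting.

## References

[1] S. Lu, M. E. Lewis and J. Pender. Balancing independent and collaborative service. arXiv:2601.13586, 2026.

[2] A. K. Agrawala, E. G. Coffman, M. R. Garey and S. K. Tripathi. A stochastic optimization algorithm minimizing expected flow times on uniform processors. *IEEE Transactions on Computers* C-33, 1984.

[3] T. M. Farrar. Optimal use of an extra server in a two station tandem queueing network. *IEEE Transactions on Automatic Control* 38, 1993.

[4] A. Wierman, L. L. H. Andrew and A. Tang. Power-aware speed scaling in processor sharing systems: optimality and robustness. *Performance Evaluation* 69, 2012.

[5] O. Besbes, A. N. Elmachtoub and Y. Sun. Static pricing: universal guarantees for reusable resources. *Operations Research* 70, 2022.

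[6] J. Bergquist and A. N. Elmachtoub. Static pricing guarantees for queueing systems. *Stochastic Systems* 16(1):1–21, 2026.

[7] M. Skutella, M. Sviridenko and M. Uetz. Unrelated machine scheduling with stochastic processing times. *Mathematics of Operations Research* 41, 2016.

[8] Y. Dimitrakopoulos and A. Burnetas. The value of service rate flexibility in an M/M/1 queue with admission control. arXiv:1205.4315, 2012.

[9] T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability* 7, 1970.

## A Appendix

### A.1 Preliminaries for supporting results

Fix a policy. For $i=N,\dots,0$, let $k_i$ be the number of jobs at Station 1 just after the decision that leaves $i$ jobs in the queue, and let $\ell_i=C_1-k_i$. Given the past, the next completion occurs after an exponential time of rate $d(k_i)$. It occurs at Station 1 with probability $\mu_1k_i/d(k_i)$.

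If the stations hold $k$ and $\ell$ jobs, the expected total remaining times of those jobs are
$$V_1(k)=k/\mu_1,\qquad V_2(k)=\ell/\mu_2+g(k).$$
Later decisions do not affect these times, because service is first-come first-served. Hence
$$W_0=\sum_{i=1}^N\mathbb E\frac{i}{d(k_i)},\quad W_1=\sum_{i=1}^N\mathbb E\frac{k_i}{d(k_i)}+\mathbb EV_1(k_0),\quad W_2=\sum_{i=1}^N\mathbb E\frac{\ell_i}{d(k_i)}+\mathbb EV_2(k_0). \tag{A.1}$$

The expected number of jobs served independently is $\mu_1W_1$. Separating service from waiting at Station 2 gives
$$W_2=\frac{N+C_1-\mu_1W_1}{\mu_2}+U,\qquad U=\sum_{i=1}^N\mathbb E\frac{(K-k_i)^+}{d(k_i)}+\mathbb Eg(k_0). \tag{A.2}$$
Likewise, (3.1) gives, for real $k$,
$$S_2(k)=\frac{N+C_1-\mu_1S_1(k)}{\mu_2}+U(k),\qquad U(k)=\frac{N(K-k)^+}{d(k)}+g(k). \tag{A.3}$$

### A.2 Proof of supporting results

*Proof of Proposition 3.5.* Draw $I\in\{1,\dots,N\}$ independently of the system, with probabilities $w_i=2i/(N(N+1))$. Let $\kappa$ have the law of $k_I$. By (3.1) and (A.1), $\mathbb ES_0(\kappa)=W_0$.

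Put $A_i=\mathbb E[k_i/d(k_i)]$ and $\Psi_i=\mathbb EV_1(k_i)$. Then
$$\Psi_i\le\Psi_0+\sum_{r=1}^iA_r .$$
Indeed, the right side counts all time spent at Station 1 after the queue reaches length $i$, whereas the left side counts only the jobs already there. Consequently,
$$\mathbb ES_1(\kappa)=\sum_{i=1}^Nw_i(NA_i+\Psi_i)\le\Psi_0+\sum_{r=1}^N\Big(Nw_r+\sum_{i\ge r}w_i\Big)A_r .$$
The coefficient of $A_r$ equals $2-\frac{(N-r)(N+1-r)}{N(N+1)}\le2$. Hence $\mathbb ES_1(\kappa)\le2W_1$. The argument for Station 2 is identical, with $\ell_i$ and $V_2$. ∎

*Proof of Proposition 3.7.* On the interval, $d$ is affine with slope $\beta\in\{\mu_1,\mu_1-\mu_2\}$. Define $\kappa$ by
$$\mathbb P(\kappa=k_+)=\frac{(k-k_-)\,d(k_+)}{L\,d(k)},\qquad \mathbb P(\kappa=k_-)=\frac{(k_+-k)\,d(k_-)}{L\,d(k)} .$$
Then $\mathbb E[A(\kappa)/d(\kappa)]=A(k)/d(k)$ for every affine function $A$. This handles all terms of (3.1) with denominator $d$. It remains to show that
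$$\mathbb EV_1(\kappa)-V_1(k)\le\frac{Lk}{d(k)},\qquad \mathbb EV_2(\kappa)-V_2(k)\le\frac{L\ell}{d(k)} .$$
Direct computation gives $\Delta:=\mathbb E\kappa-k=\beta(k-k_-)(k_+-k)/d(k)$. The first inequality follows from $\beta\le\mu_1$. For the second there are two cases.

**Case 1:** The interval lies in $[K,C_1]$. Then $g$ vanishes on it, and $-\Delta/\mu_2\le L\ell/d(k)$ because $-\beta\le\mu_2$.

**Case 2:** The interval lies in $[0,K]$. Then $\Delta\ge0$, so the term $\ell/\mu_2$ does not increase in expectation. If $L=1$, then $g$ is affine and non-increasing on the interval, so $\mathbb Eg(\kappa)\le g(k)$. If the interval is $[0,K]$, then
$$\mathbb Eg(\kappa)=\frac{(K-k)(K+1)}{2d(k)}\le\frac{L\ell}{d(k)} .\qquad∎$$

### A.3 Preliminaries for static split design

*Proof of Lemma 4.1.* Since $S_1(k)\ge W_1$, equations (A.2) and (A.3) reduce the claim to $U(k)\le U$. This is immediate if $k\ge K$, so assume $k<K$.

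Put $M=\mu_1W_1$, $m=s/\mu_1$ and $\psi(z)=z/(m+z)$. The function $\psi$ is increasing and concave. Define
$$p_i=\mathbb E\psi(k_i),\qquad P=\sum_{i=1}^Np_i,\qquad x=\frac N{m+k},\qquad p=N\psi(k)=kx .$$
Then $N-p=mx$ and $\mu_1S_1(k)=p+k$. The hypothesis becomes
$$(1+3/N)M\le\tfrac34k(1+x). \tag{A.4}$$

Because $d(z)\le s+\mu_1z$, the completion at queue length $i$ occurs at Station 1 with probability at least $p_i$. The independent jobs that are completed or in service cannot outnumber all independent jobs. Therefore
$$\mathbb Ek_i\le R_i:=M-\sum_{r>i}p_r,\qquad 0\le i\le N. \tag{A.5}$$
In particular, $P\le M$.

**Step 1: $P\le p$.** Suppose instead that $P>p$. Then $kx<M\le\frac34k(1+x)$, so $x<3$.

Let $\eta=\psi(M)>0$. If $M\ge k$, then $\eta\le xM/N$. If $M<k$, then $\eta\le p/N\le M/N$. In both cases $\eta\le3M/N$.

Jensen's inequality and (A.5) give $p_i\le\psi(R_i)\le\eta$. It follows that
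$$mp_i\le R_i(1-p_i)\le(R_{i-1}+\eta)(1-p_i),$$
and hence
$$\ln\frac{R_i+\eta}{R_{i-1}+\eta}\le\frac{p_i}{R_{i-1}+\eta}\le\frac{1-p_i}m .$$
Summing over $i$ yields $\ln\frac{M+\eta}{M-P+\eta}\le\frac{N-P}m<x$. Together with (A.4), this gives
$$P<(M+\eta)(1-e^{-x})\le\tfrac34k(1+x)(1-e^{-x})\le kx=p,$$
a contradiction. The last inequality is equivalent to $(3-x)e^x\le3+3x$. That holds because the power series gives $(3-x)e^x\le3+2x+x^2/2-x^4/24$, and $x/2-x^3/24\le2/3$ for $x\geq 0$.

**Step 2: $U(k)\le U$.** For all $z\in[0,C_1]$,
$$\frac{(K-z)^+}{d(z)}\ge\frac{K-z}{s+\mu_1z}=\frac{K-(K+m)\psi(z)}s,$$
with equality when $z\le K$. By (A.5) and $M\le p+k$, we also have $\mathbb Ek_0-k\le p-P$. Recall that $g$ is convex with slopes in $[-K/s,0]$. Using Step 1, we conclude that
$$U-U(k)\ge\frac{K+m}s(p-P)+g(\mathbb Ek_0)-g(k)\ge\frac ms(p-P)\ge0.\qquad∎$$

*Proof of Lemma 4.2.* Put
$$\varepsilon=\frac{C_1}N,\qquad\tau=\frac N{d(k)},\qquad x=\mu_j\tau,\qquad\theta=\frac{\beta b_j(k)}{d(k)} .$$
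Then $1-\theta=\alpha/d(k)>0$ and $\theta\le\varepsilon x$, so $(x,\theta)$ is admissible. With $F$ as in (3.2), the hypothesis gives $\beta W_j/N\le F$.

Let $B(t)$ be the expected number of jobs in service at Station $j$ at time $t$. Then $B(t)\le C_1$. Comparing the services started by time $t$ with all services at that station gives
$$B(t)+\mu_j\int_0^tB\le\mu_j\int_0^\infty B\le\mu_jW_j .$$
Set $\tilde f(u)=\frac\beta N\int_0^{u\tau}B$. The two bounds on $B$ imply $\tilde f'\le x\min\{\varepsilon,F-\tilde f\}$. By comparison with (3.2), $\tilde f\le f$.

While the queue is non-empty, it decreases at rate $d(Q_1)\le\alpha+\beta b_j(Q_1)$. Therefore
$$\mathbb EQ_0(u\tau)\ge N-\alpha u\tau-N\tilde f(u)\ge N\big[1-(1-\theta)u-f(u)\big].$$
Taking positive parts and integrating gives $W_0\ge N\tau J$. By Definition 3.2, this is at least $N^2/(2\gamma d(k))$. ∎

### A.4 Proof of Theorem 3.3

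Increasing $\varepsilon$ enlarges the admissible set and increases $f$. Hence $\Gamma$ is non-decreasing.

Write $\sigma=1-\theta$ and $\Phi(y)=\int_0^y[1-\sigma u-f(u)]\,du$. The integrand is decreasing, so $J=\max_{y\ge0}\Phi(y)$. From (3.2),
$$f(u)\le\varepsilon xu,\qquad f(u)\le F(1-e^{-xu}), \tag{A.6}$$
and the second bound is an equality if $F\le\varepsilon$. If $F>\varepsilon$, then $f$ is linear until it reaches $F-\varepsilon$, after which $F-f$ decays exponentially. In that case, whenever $z:=xy+1-F/\varepsilon\ge0$,
$$\int_0^y(F-f)=\frac{F^2+\varepsilon^2}{2\varepsilon x}-\frac\varepsilon xe^{-z}. \tag{A.7}$$

*Proof of Statement 1.* Take $\gamma=4/3$, so that $F=\frac34\theta(1+1/x)$. We must decide whether $J\ge3/8$ for all admissible pairs. Expanding gives
$$\Phi(y)-\frac38=\frac12\Big(\frac32-y\Big)\Big(\sigma y-\frac12\Big)-\frac{3\theta y}{4x}+\int_0^y(F-f). \tag{A.8}$$
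Note that $\varepsilon_0=(3-\sqrt5)/4<1/5$ is the smaller root of $\varepsilon+\frac1{4\varepsilon}=\frac32$.

First let $\varepsilon_0<\varepsilon<1/2$. Take $\theta=2/3$ and let $x\to\infty$. By (A.7),
$$J\le\max_y\Big[(1-F)y-\frac{y^2}6\Big]+\frac{F^2+\varepsilon^2}{2\varepsilon x}=\frac38+\frac1{2x}\Big(\varepsilon+\frac1{4\varepsilon}-\frac32\Big)+O(x^{-2}).$$
This is below $3/8$ for large $x$. By monotonicity, $\Gamma(\varepsilon)>4/3$ for every $\varepsilon>\varepsilon_0$.

For the converse it suffices to treat $\varepsilon=\varepsilon_0$. Fix an admissible pair.

**Case 1:** $\theta\le1/3$. Let $w=\theta/(\varepsilon x)\in[0,1]$, so that $F=\frac34(\theta+\varepsilon w)$. By (A.6),
$$\int_0^1(F-f)\ge\int_0^{3w/4}(F-\varepsilon xu)\,du=\frac9{32}\theta w+\frac9{16}\varepsilon w^2 .$$
Substitute this in (A.8) with $y=1$. Since $\varepsilon<1/5$ and $\frac9{16}w^2\le\frac34w$,
$$\Phi(1)-\frac38\ge\frac18-\frac\theta4+\frac9{32}\theta w-\frac3{20}w+\frac9{80}w^2 .$$
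The right side is affine in $\theta$. It is at least $\frac18-\frac1{20}$ at $\theta=0$, and at least $\frac1{24}-\frac9{1280}$ at $\theta=1/3$. Hence it is positive.

**Case 2:** $\theta>1/3$. Take $y=\min\{3/2,1/(2\sigma)\}\ge3/4$, which makes the first term of (A.8) vanish. Let $\nu=\theta/\varepsilon\in[5/3,x]$. Then $F>1/4>\varepsilon$ and $z\ge\frac14+\frac34(x-\nu)$. Using (A.7) and $F^2\ge\frac9{16}\theta^2(1+2/x)$, we obtain
$$x\Big(\Phi(y)-\frac38\Big)\ge\frac{3\theta}4\big(\chi(\theta)-y\big)+\varepsilon\Big(\frac{9\nu^2}{16x}-e^{-z}\Big),\qquad\chi(\theta)=\frac{3\theta}{8\varepsilon}+\frac{2\varepsilon}{3\theta}.$$
The second term is non-negative, because $\nu\ge5/3$ gives
$$\tfrac9{16}\nu^2e^z\ge\tfrac9{16}\nu^2\big(\tfrac54+\tfrac34(x-\nu)\big)\ge\nu+(x-\nu)=x .$$
For the first term, $\chi(2/3)=3/2$ by the choice of $\varepsilon_0$. Since $\chi$ increases on $[2/3,1)$, we have $\chi\ge3/2=y$ there. On $[1/3,2/3]$, both summands of
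$$(1-\theta)\chi(\theta)=\frac{3\theta(1-\theta)}{8\varepsilon}+\frac{2\varepsilon(1-\theta)}{3\theta}$$
attain their minimum at $\theta=2/3$. Thus $\chi\ge1/(2\sigma)=y$ there as well.

In both cases $J\ge3/8$. ∎

*Proof of Statement 2.* Take $\gamma=11/8$ and $y=1.522$, and put $t=xy$. By (A.6),
$$2\gamma\Phi(y)\ge(1-\theta)\,\gamma y(2-y)+\theta\cdot2y\Big[\gamma-\frac{(y+t)(t-1+e^{-t})}{t^2}\Big].$$
We have $\gamma y(2-y)>1$ and $2y(\gamma-1.0464)>1$. It therefore suffices to bound the fraction by $1.0464$ for all $t>0$. Equivalently, we must show that
$$(y+t)e^{-t}\le q(t):=0.0464t^2-0.522t+1.522 .$$
The left side is decreasing in $t$. We check three ranges.

- For $t\ge5$, the left side is below $0.044$, while $\min q>0.053$.
- For $4.5\le t\le5$, the left side is below $0.067$, while $q(t)\ge q(5)=0.072$.
- For $0\le t\le4.5$, let $G(t)=q(t)e^t-y-t$. Then $G(0)=G'(0)=0$ and $G''(t)=e^t(0.0464t^2-0.3364t+0.5708)$. On this range $G''$ changes sign once, from positive to negative. So $G\ge0$ on the convex part. The concave part has non-negative endpoint values, so $G\ge0$ there too.

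This proves $\Gamma\le11/8$.

Finally, let $\varepsilon\ge1$ and take $\gamma=1.374$, $x=3.6$ and $\theta=0.88$. Then $F=0.81837\ldots<\varepsilon$, so
$$\Phi(y)=(1-F)y-0.06y^2+\frac Fx(1-e^{-xy}).$$
Evaluation gives $\Phi(1.54)<0.36385$ and $|\Phi'(1.54)|<10^{-3}$. Since $\Phi''\le-0.12$,
$$J\le\Phi(1.54)+\frac{\Phi'(1.54)^2}{0.24}<0.36386<\frac1{2\gamma}.$$
Hence $\Gamma(\varepsilon)>1.374$. ∎
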